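# A Converse to Cauchy Interlacing for Minor-Free Z-Matrices, with a Nearly Linear Time Algorithm for Their Trust-Region Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a symmetric matrix of order $n$ with nonpositive off-diagonal entries, whose graph is planar or excludes some fixed minor. We prove that deleting $O(k\log n)$ suitable rows and columns leaves a matrix whose smallest eigenvalue is at least the $(k+1)$-st smallest eigenvalue of $A$. The bound does not depend on the entries, and the logarithm is already necessary on the square grid.

We apply this to the normalized trust-region subproblem with Hessian $A$. A randomized algorithm uses $n\log^{O(1)}(n/\epsilon\delta)$ real arithmetic operations and returns two points. Every local minimizer on the sphere with second-order margin at least $\delta$, global or not, is within $\epsilon$ of one of them. For the same matrices we compute any fixed number of lowest eigenvalues, and minimize the quadratic over a fixed number of balls, in nearly linear time with polylogarithmic dependence on the accuracy. These last two results need no eigenvalue gap.

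## Introduction

Let $A$ be symmetric of order $n\ge2$, and consider the trust-region subproblem and its version on the sphere,

$$\text{(TRS)}\qquad \min\ q(x):=x^TAx-2a^Tx\quad\text{s.t. }\|x\|\le1,$$

$$\text{(TRS}_=)\qquad \min\ q(x)\quad\text{s.t. }\|x\|=1 .$$

Besides its global minimizers, each problem can have one *local-nonglobal minimizer* [20]. This point matters because it can become the solution once a second constraint is added.

Fortin's thesis [11] obtains both kinds of minimizer from the two smallest eigenvalues of a parameterized matrix, for instance $A$ bordered by one row and column. Cauchy's interlacing inequalities explain why two eigenvalues suffice. The aim is a cost governed by the sparsity of $A$, and the first test matrices are shifted five-point Laplacians. The thesis closes by noting that its eigenvalue computations can be very expensive, and asks whether they can be set up in an easier way.

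We give an answer for a class that contains those test matrices, with arbitrary edge coefficients and an arbitrary diagonal. A *Z-matrix* is a matrix with nonpositive off-diagonal entries. Its *graph* has an edge $uv$ whenever $u\ne v$ and $A_{uv}\neq0$.

**Assumption 0.1.** $A$ is a symmetric Z-matrix whose graph has no $K_h$ minor.

Planar graphs satisfy this with $h=5$. For Z-matrices, systems in $A-\lambda I$ can be solved in nearly linear time as long as $\lambda<\lambda_1(A)$. However, the multiplier of a local-nonglobal minimizer lies in $(\lambda_1(A),\lambda_2(A))$, where those solvers do not apply.

We show that $A$ is itself a bordered matrix, with a thin border around a block that stays definite throughout this interval. If the indices are split into a border $X$ and its complement $Y$, Cauchy's inequalities give $\lambda_1(A_Y)\le\lambda_{|X|+1}(A)$. Our main result, Theorem 2.2, is a converse. Under Assumption 0.1, for every $1\le k<n$ there is a border with

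$$|X|=O(h^{12}\,k\log n)\qquad\text{and}\qquad \lambda_1(A_Y)\ \ge\ \lambda_{k+1}(A). \tag{1}$$

For fixed $h$ and $k$, this leads to randomized algorithms for the following tasks. Each costs $n$ times a polylogarithm in $n$ and the inverse accuracy.

1. Locate the local minimizers of (TRS$_=$), with polylogarithmic dependence on their second-order margin (Theorem 3.3).
2. Approximately solve (TRS) with $k$ further ball, reverse-ball or linear constraints (Corollary 3.2).
3. Compute the $k+1$ lowest eigenvalues of $A$, in particular the Fiedler value of any weighted planar graph (Corollary 3.1).
4. Solve $Ax=b$ when $A$ has at most $k$ negative eigenvalues, with polylogarithmic dependence on the condition number (Corollary 3.1).

Section 1 reviews earlier work. Section 2 proves (1) and shows that its order in $n$ is sharp. Section 3 derives the algorithms.

### 0.1 Notation

Norms are Euclidean unless indicated, and $\lambda_j(M)$ is the $j$-th smallest eigenvalue of $M$. We write $M_Y$ for a principal submatrix, with $\lambda_1(M_\varnothing)=+\infty$. The diagonal matrix formed from a vector $\mu$ is $D_\mu$, the coordinate vectors are $e_v$, and $\mathbf 1$ is the vector of ones. We use freely that a positive definite Z-matrix has an entrywise nonnegative inverse.

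## 1 Literature Review

### 1.1 Local Minimizers

Moré and Sorensen [21] compute global minimizers by repeated factorization. Hazan and Koren [13] and Carmon and Duchi [8] use about $\epsilon^{-1/2}$ matrix-vector products to reach accuracy $\epsilon$.

Martínez [20] characterized the local-nonglobal minimizer and computed it by factorizations, and Fortin [11] gave matrix-free methods. Wang and Xia [26] proved that the local-nonglobal minimizer of (TRS) always satisfies the second-order sufficient condition, and gave a polynomial algorithm. See [2] for a general quadratic constraint. Bienstock [5] solves problems with a fixed number of quadratic constraints in polynomial time. None of these bounds is both nearly linear in the input size and polylogarithmic in $1/\epsilon$.

### 1.2 Sparse Solvers

Spielman and Teng [25] solve symmetric diagonally dominant systems in nearly linear time. They also compute approximate Fiedler vectors, at a cost polynomial in $1/\epsilon$. Ahmadinejad, Jambulapati, Saberi and Sidford [1] extend high-accuracy solving to M-matrices and to the Perron eigenvalue, which here is $\lambda_1(A)$.

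Beyond $\lambda_1(A)$, the best high-accuracy bound we know for arbitrary planar Z-matrices comes from nested dissection [18, 3]. It is $O(n^{3/2})$ per system, or $n^{\omega/2+o(1)}$ with fast matrix multiplication, where $\omega$ is its exponent. For general systems with $m$ nonzeros, Kelner [14] obtains roughly $mn$ bit operations.

### 1.3 Eigenvalues of Minor-Free Graphs

Upper bounds on Laplacian eigenvalues in terms of the maximum degree are due to Spielman and Teng [24], Biswal, Lee and Rao [6], and Kelner, Lee, Price and Teng [15]. The last two papers combine flow duality, padded partitions and crossing inequalities. Our Lemmas 2.3 and 2.4 adapt their method.

Those results exhibit a vertex of large degree. We need a vertex of small effective resistance, for arbitrary weights, and Lemma 2.5 supplies it. That lemma, Theorem 2.1 and inequality (1) are, to our knowledge, new. The logarithm in (1) is familiar from the effect of small holes on the spectrum of a plane domain [22].

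## 2 A Converse to Cauchy's Inequalities

### 2.1 Background Results

We use two results from graph theory.

**Lemma 2.1** ([16, 9]). *There is $\alpha=O(h^2)$, $\alpha\ge1$, with the following property. Let $d$ be the shortest-path distance of a $K_h$-minor-free graph with nonnegative edge lengths, and let $\Delta>0$. Then there is a random partition of the vertices into parts of $d$-diameter at most $\Delta$ such that each vertex $v$ is padded with probability at least $1/2$. Here padded means that the ball of radius $\Delta/\alpha$ about $v$ lies in the part containing $v$.* □

**Lemma 2.2** ([7]). *There is an absolute integer $c_0\ge1$ such that every graph with $N$ vertices and more than $c_0t^2N$ edges contains a subdivision of $K_t$.* □

### 2.2 A Vertex of Small Resistance

In this subsection, $G$ is a connected graph on $n$ vertices with conductances $c_e>0$ and Laplacian $L$. The vector $\mu$ is a probability vector on the vertices, possibly with zero entries.

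Add a ground vertex $o$, joined to each $v$ with $\mu_v>0$ by an edge of conductance $\mu_v$. If $f(o)=0$ and $\nabla f(e)$ denotes the difference of $f$ across $e$, then

$$\sum_e c_e\,\nabla f(e)^2=f^T(L+D_\mu)f .$$

Sums over $e$ include the ground edges.

A *route* from $u$ to $v$ is a simple path of $G$ from $u$ to $v$, possibly a single vertex, followed by the edge $vo$. Two routes *meet* if they share a vertex of $G$. For a random route $\gamma$, put

$$F_e:=\Pr(e\in\gamma),\qquad E:=\sum_e F_e^2/c_e,\qquad Z:=\Pr(\text{two independent copies of }\gamma\text{ meet}).$$

Call $\gamma$ *$K$-spread* if $\Pr(\gamma\text{ goes from }u\text{ to }v)\le K\mu_u\mu_v$ for all $u,v$.

The first lemma gives a spread route with small $E$. The second shows that spread routes often meet.

**Lemma 2.3.** *Suppose $G$ has no $K_h$ minor and $L-D_\mu$ has at most $k$ negative eigenvalues, where $k\geq1$. Then some $64k$-spread random route has $E\le128\alpha^2$.*

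*Proof.* Let $K=64k$. The $K$-spread laws form a nonempty polytope. Choose one that minimizes $E$, and set $T=\sqrt E$ and $\ell_e=F_e/(c_eT)$. Then $\sum_ec_e\ell_e^2=1$. By first-order optimality, every $K$-spread route has expected $\ell$-length at least $T$.

Let $d$ be the $\ell$-distance in $G$, and let $y_v=\ell_{vo}$ on the support of $\mu$. We have

$$(\mu\otimes\mu)\{(u,v):d(u,v)+y_v<T\}<1/K. \tag{2.1}$$

Otherwise we could condition $\mu\otimes\mu$ on this set and use shortest paths. That would give a $K$-spread route of expected length less than $T$.

Suppose $T^2>128\alpha^2$, and put $R=T/(2\alpha)$, so that $R^2>32$. By Lemma 2.1 with $\Delta=T/2$, there is a partition whose padded vertices have mass at least $1/2$. The vertices with $y_v\ge T/2$ have mass at most $4/T^2\le1/4$.

For a part $P$, let $P^\circ$ consist of its padded vertices with $\mu_v>0$ and $y_v<T/2$. Discard the parts for which $P^\circ$ is empty. Using (2.1),

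$$\sum_P\mu(P^\circ)\ge\tfrac14,\qquad\sum_P\mu(P^\circ)^2<\tfrac1K .$$

The function $f_P(x)=\max\{0,1-d(x,P^\circ)/R\}$ equals $1$ on $P^\circ$ and vanishes outside $P$. At most two of these functions vary across a given edge $e$ of $G$, each by at most $\ell_e/R$. Hence $\sum_Pf_P^TLf_P\le2/R^2\le1/16$.

Call $P$ *good* if $f_P^TLf_P<\mu(P^\circ)/2$. The other parts contribute at most $1/8$ to $\sum\mu(P^\circ)$, so the good parts contribute at least $1/8$. By the Cauchy–Schwarz inequality there are more than $K/64=k$ good parts. Every nonzero combination $f=\sum_{P\text{ good}}t_Pf_P$ satisfies

$$f^TLf\le2\sum t_P^2f_P^TLf_P<\sum t_P^2\,\mu(P^\circ)\le f^TD_\mu f .$$

Thus $L-D_\mu$ has more than $k$ negative eigenvalues, a contradiction. □

**Lemma 2.4.** *Suppose $G$ has no $K_h$ minor, and let $K$ be a positive integer. Every $K$-spread random route has $Z\ge1/(64b^2K)$, where $b=c_0h^4$.*

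*Proof.* Draw $N=8bK$ independent vertices $u_1,\dots,u_N$ from $\mu$. Given these, treat the pairs $i<j$ independently. Join $i$ to $j$ with probability

$$\frac{\Pr(\gamma\text{ goes from }u_i\text{ to }u_j)}{K\mu_{u_i}\mu_{u_j}},$$

and give this edge a route drawn from the law of $\gamma$ conditioned on those endpoints.

The probability that $ij$ is present and carries a given route $\rho$ is $\Pr(\gamma=\rho)/K$. So two disjoint pairs are both present, with routes that meet, with probability $Z/K^2$. Whenever this happens, delete one of the two edges. In the remaining graph $Q$, disjoint edges carry routes that do not meet, and

$$\mathbb E\,|\mathrm{edges}(Q)|\ \ge\ \frac{N^2}{4K}-\frac{N^4Z}{8K^2}. \tag{2.2}$$

We claim that $Q$ has at most $bN$ edges; compare the almost-embeddings of [17]. If not, Lemma 2.2 gives a subdivision of $K_{h^2}$ in $Q$. This contains a subdivision of $K_h$ in which every branch path has at least three edges.

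Ignore ground edges. For a branch vertex $i$, let $U_i$ be the union of the routes of the subdivision edges at $i$. The $U_i$ are connected and pairwise disjoint subgraphs of $G$. Let $U_{ij}$ be the union of the routes of the edges of the branch path $ij$ other than its first and last. It is connected and meets $U_i$ and $U_j$. It is disjoint from every other $U_l$ and $U_{i'j'}$. Taking a shortest $U_i$–$U_j$ path in each $U_{ij}$ exhibits a $K_h$ minor of $G$. This proves the claim.

Since $bN=N^2/(8K)$, inequality (2.2) now gives $Z\ge K/N^2$. □

The next lemma is the central step, and it holds in every graph. As in the method of random paths [19], we bound a resistance by constructing a random walk to the ground. Our walk starts where two routes meet and keeps changing route, doubling its range of choices each time.

**Lemma 2.5.** *For every random route there is a vertex $v$ with*

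$$\big[(L+D_\mu)^{-1}\big]_{vv}\le\frac{24E}{Z}\log_2\frac{4n}{Z}.$$

*Proof.* Write the route as a step function $\gamma(\omega)$ of a uniform variable $\omega\in[0,1]$. If $\gamma(\omega)$ and $\gamma(\omega')$ meet, let $z(\omega,\omega')$ be their lowest-numbered common vertex in $G$. Let $N(\omega)$ be the set of $\omega'$ whose routes meet $\gamma(\omega)$, and let $|N(\omega)|$ be its measure.

Order $N(\omega)$ by the position of $z(\omega,\omega')$ along $\gamma(\omega)$, breaking ties by $\omega'$. For $0<t\le|N(\omega)|$, cut it into consecutive *$t$-blocks*, each of measure between $t$ and $2t$. For a given edge $e$ of $\gamma(\omega)$, at most one $t$-block has meeting points on both sides of $e$.

Put $t_j=2^jZ/(2n)$ for $j\ge0$. Draw $(\omega_0,\omega_1)$ uniformly among the pairs whose routes meet, and start at $z(\omega_0,\omega_1)$. Step $j\ge1$ begins at $z(\omega_{j-1},\omega_j)$ and proceeds as follows.

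- If $|N(\omega_j)|<t_j$, follow $\gamma(\omega_j)$ to $o$ and stop.
- Otherwise, draw $\omega_{j+1}$ uniformly from the $t_j$-block of $N(\omega_j)$ that contains $\omega_{j-1}$. Then move along $\gamma(\omega_j)$ to $z(\omega_j,\omega_{j+1})$.

The walk stops at the latest when $t_j>1$, so it has at most $J:=\log_2(4n/Z)$ steps. Let $\pi(v)$ be the probability that it starts at $v$. Let $\theta_j^v(e)$ be the probability, given this start, that step $j$ takes place and uses $e$. We bound $\theta_j^v(e)$ in two ways.

*On average.* Restricted to the event that step $j$ takes place, the law of $(\omega_{j-1},\omega_j)$ has density at most $1/Z$. This is clear for $j=1$. It persists because, for fixed $\omega_j$, a step either discards the density or averages it over blocks.

If step $j$ uses $e$, then $e\in\gamma(\omega_j)$. Moreover, $\omega_{j-1}$ lies in a set of measure at most $2t_j$ determined by $\omega_j$ and $e$. This set is $N(\omega_j)$ in the first case above, and the block that straddles $e$ in the second. Therefore

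$$\sum_v\pi(v)\,\theta_j^v(e)\le2t_jF_e/Z. \tag{2.3}$$

*Pointwise.* Call $v$ *heavy* if $\pi(v)\ge1/(2n)$. The heavy vertices have total probability at least $1/2$. Given a heavy start, $\omega_1$ has density at most $2n/Z=1/t_0$. For $j\ge2$, given the past, $\omega_j$ is uniform on a set of measure at least $t_{j-1}$. Hence

$$\theta_j^v(e)\le F_e/t_{j-1}\qquad\text{for heavy }v. \tag{2.4}$$

For $i\le j$, apply (2.3) to step $i$ and (2.4) to step $j$:

$$\sum_{v\text{ heavy}}\pi(v)\,\theta_i^v(e)\,\theta_j^v(e)\le4\cdot2^{i-j}F_e^2/Z .$$

Put $\theta^v=\sum_j\theta_j^v$. Since $\sum_{1\le i,j\le J}2^{-|i-j|}\le3J$, some heavy $v$ satisfies $\sum_e\theta^v(e)^2/c_e\le24JE/Z$.

The walk joins $v$ to $o$. So every $f$ with $f(o)=0$ satisfies

$$f(v)^2\le\Big(\sum_e\theta^v(e)\,|\nabla f(e)|\Big)^2\le\frac{24JE}{Z}\,f^T(L+D_\mu)f .$$

Take $f=(L+D_\mu)^{-1}e_v$. □

**Theorem 2.1.** *Suppose $G$ is connected and has no $K_h$ minor, and $L-D_\mu$ has at most $k$ negative eigenvalues, where $1\le k\le n$. Then*

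$$\min_v\big[(L+D_\mu)^{-1}\big]_{vv}=O\big(h^{12}k\log(2n)\big).$$

*Proof.* We may assume $h\le n+1$. Lemmas 2.3 and 2.4 give a random route with $E=O(h^4)$ and $1/Z=O(h^8k)$. Apply Lemma 2.5. □

### 2.3 Constructing the Border

Theorem 2.1 controls a single diagonal entry. We turn it into a bound on a trace by choosing an extremal diagonal correction.

**Lemma 2.6.** *Let $H$ be a symmetric Z-matrix of order $n$ with $k\ge1$ negative eigenvalues, whose graph is connected and has no $K_h$ minor. For every $\eta>0$ there is a diagonal $W\succeq0$ with $H+W\succeq0$ and*

$$\operatorname{tr}\big(W(H+2W+\eta I)^{-1}\big)=O\big(h^{12}k\log(2n)\big).$$

*The implied constant is absolute.*

*Proof.* Minimize $\Phi(W)=\log\det(H+2W+\eta I)$ over the diagonal $W\succeq0$ with $H+W\succeq0$. On this closed set $\Phi(W)\ge\log\det(W+\eta I)$, so a minimizer $W$ exists. It is nonzero because $k\ge1$. The matrix $H+W$ is singular, since otherwise we could scale $W$ down.

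By the Perron–Frobenius theorem, the eigenvalue $0$ of $H+W$ is simple and has a positive eigenvector $\psi$. Normalize it so that $\psi^TW\psi=1$.

Let $B=(H+2W+\eta I)^{-1}$. Fix a vertex $v$ and a number $w>1/\psi_v^2$, and set

$$W_t=(1-t)W+t\,w\,e_ve_v^T .$$

At $t=0$, the derivative of $\lambda_1(H+W_t)$ is $(w\psi_v^2-1)/\|\psi\|^2>0$. So $W_t$ is feasible for small $t>0$. The derivative of $\Phi(W_t)$ at $0$, which is $2(wB_{vv}-\operatorname{tr}WB)$, is therefore nonnegative. Letting $w\searrow1/\psi_v^2$ gives

$$\operatorname{tr}WB\le B_{vv}/\psi_v^2\qquad\text{for every }v. \tag{2.5}$$

Now $L:=D_\psi(H+W)D_\psi$ is a Z-matrix with zero row sums, hence a Laplacian on the graph of $H$. The vector $\mu_v:=W_{vv}\psi_v^2$ is a probability vector. The matrix $L-D_\mu=D_\psi HD_\psi$ has $k$ negative eigenvalues. Finally, $L+D_\mu=D_\psi(H+2W)D_\psi$, so

$$B_{vv}/\psi_v^2\le\big[(L+D_\mu)^{-1}\big]_{vv}.$$

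Choose $v$ by Theorem 2.1 and use (2.5). □

We next remove $W$ gradually, paying with one index at each step. This is a barrier argument in the manner of Batson, Spielman and Srivastava [4]. Recall that if $M\succ0$ has inverse $B$, then deleting index $v$ from $M$ changes the inverse, padded with zeros, to

$$B-Be_ve_v^TB/B_{vv}. \tag{2.6}$$

**Lemma 2.7.** *Let $M$ be symmetric, let $W\succeq0$ be diagonal, and let $R$ be a positive integer. Suppose $M+2W\succ0$ and $\operatorname{tr}(W(M+2W)^{-1})\le R$. Then $M$ becomes positive definite after deleting at most $4R$ indices.*

*Proof.* We maintain a set $Y$ and a number $s$ such that

$$(M+sW)_Y\succ0,\qquad\operatorname{tr}\big(W_Y(M+sW)_Y^{-1}\big)\le R.$$

Start with all indices and $s=2$. If $Y$ is empty or $W_Y=0$, we are done.

Otherwise, let $\kappa_i\in[0,R]$ be the eigenvalues of $W_Y(M+sW)_Y^{-1}$. Decrease $s$ by $\zeta=1/(2R)$. The matrix stays positive definite; call its new inverse $B$. The eigenvalues become $\kappa_i'=\kappa_i/(1-\zeta\kappa_i)\le2\kappa_i$. The trace grows by $\zeta\sum\kappa_i\kappa_i'\le\zeta\sum\kappa_i'^2$.

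By (2.6), deleting $v$ then lowers the trace by $g_v=(BW_YB)_{vv}/B_{vv}$. We have

$$\sum_vW_{vv}B_{vv}\,g_v=\sum\kappa_i'^2,\qquad\sum_vW_{vv}B_{vv}=\sum\kappa_i'\le2R .$$

So some $v$ has $g_v\ge\zeta\sum\kappa_i'^2$, and deleting it restores the trace bound. After $4R$ such steps, $s=0$. □

**Theorem 2.2.** *There is an absolute constant $c_1$ with the following property. Under Assumption 0.1, for every $1\le k<n$ there is a set $X$ of at most $c_1h^{12}k\log n$ indices whose complement $Y$ satisfies*

$$\lambda_1(A_Y)\ge\lambda_{k+1}(A).$$

*Proof.* The matrix $H=A-\lambda_{k+1}(A)I$ has at most $k$ negative eigenvalues, shared among the components of its graph. Fix $\eta>0$. On each component that has a negative eigenvalue, apply Lemma 2.6, and then Lemma 2.7 with $M=H+\eta I$. This deletes $O(h^{12}k\log n)$ indices in total and leaves $H_Y+\eta I\succ0$. One set $Y$ occurs along a sequence $\eta\searrow0$, and for it $H_Y\succeq0$. □

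### 2.4 Sharpness

**Lemma 2.8.** *Let $A$ be the Laplacian of $k$ disjoint $m\times m$ grids, with $m$ large and $n=km^2$. If $\lambda_1(A_Y)\ge\lambda_{k+1}(A)$, then $|X|=\Omega(k\log(n/k))$.*

*Proof.* Here $\lambda_{k+1}(A)=4\sin^2(\pi/2m)\ge4/m^2$. Each grid must contain a point of $X$. Suppose one of them contains $x\le\ln m$ such points. On this grid, let $j(u)$ be the maximum-norm distance from $u$ to those points, and put

$$f(u)=\min\{1,\ 2\ln(1+j(u))/\ln m\}.$$

Extend $f$ by zero to the other grids. It vanishes on $X$.

There are $O(x(1+j))$ edges whose nearer endpoint is at distance $j$. Across each of them, $f$ changes by at most $2/((1+j)\ln m)$, and it does not change if $j\ge\sqrt m$. Hence $f^TAf=O(x/\ln m)$. Also, $f=1$ at all but $O(xm)$ vertices of this grid, so $\|f\|^2\ge m^2/2$. The inequality $f^TAf\ge4\|f\|^2/m^2$ now forces $x=\Omega(\ln m)$. □

Thus the order $k\log n$ is optimal for planar graphs when, for example, $k\le\sqrt n$.

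Bounded degree cannot replace the excluded minor. On the $m\times m\times m$ grid with $k=1$, testing with the indicator vector of $Y$ gives $6|X|\ge4(n-|X|)/m^2$. So $|X|=\Omega(n^{1/3})$ there.

## 3 Computing the Local Minimizers

Throughout this section, Assumption 0.1 holds, $h$ is known, and $q$ has been scaled so that $\|A\|\le1$ and $\|a\|\le1$. Accuracy parameters lie in $(0,1/2)$.

We count operations on real numbers, including square roots, comparisons and Gaussian samples. We write $\Lambda$ for any quantity of size $(hk\log(n/\epsilon))^{O(1)}$, with an absolute exponent. Each algorithm may fail with probability at most $\epsilon$. By Lemma 2.2, $A$ has $O(h^2n)$ nonzeros.

### 3.1 Background Results

Let $M$ be positive definite and diagonally dominant, with $m$ nonzeros. The solver of [25] computes $M^{-1}b$ to relative accuracy $\xi$ in the $M$-norm, in expected time $m\log^{O(1)}(m)\log(1/\xi)$. Residuals can be checked, so restarts make failure as unlikely as we need.

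The next lemma is the symmetric case of the method of [1]. We recall the argument to fix the form we use.

**Lemma 3.1.** *For nonempty $Y$ and $0<\eta\le2$, using $h^2n\log^{O(1)}(2n/\eta\epsilon)$ operations we can compute $\beta\in[\lambda_1(A_Y)-\eta,\lambda_1(A_Y))$ and a vector $d>0$ such that $D_d(A_Y-sI)D_d$ is diagonally dominant for all $s\le\beta$.*

*Proof.* Suppose we can solve systems in $M=A_Y-sI\succ0$. At $s=-2$, Richardson's iteration does so. Let $g=\lambda_1(M)$. Since $M$ has a nonnegative unit eigenvector for $g$,

$$g^{-j}\le\mathbf 1^TM^{-j}\mathbf 1\le ng^{-j}.$$

So $O(\log n)$ accurate solves yield a number $t\in[g/4,g/2]$.

Because $M/2\preceq M-tI\preceq M$, iteration preconditioned by $M$ finds $d$ with $\|(M-tI)d-\mathbf 1\|_\infty\le1/2$. Then $d>0$, and $D_d(M-tI)D_d$ is a Z-matrix with positive row sums. The solver of [25] therefore applies directly at the shift $s+t$.

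Each such move multiplies $g$ by a factor in $[1/2,3/4]$. Stop after the first move with $4t\le\eta$, and let $\beta$ be the final shift. □

We also need the classical description of the local minimizers.

**Lemma 3.2** ([21, 20]; see [11, §2.1 and §3.1]). *Consider $y^TMy-2b^Ty$ on a sphere of positive radius centered at $0$, where $M$ is any symmetric matrix.*

1. *A global minimizer satisfies $(M-\lambda I)y=b$ for some $\lambda\le\lambda_1(M)$.*
2. *A local-nonglobal minimizer satisfies this equation with $\lambda\in(\lambda_1(M),\lambda_2(M))$ and $\varphi'(\lambda)\le0$. Here $\varphi(\lambda)=\|(M-\lambda I)^{-1}b\|^2$, which is then strictly convex on that interval.* □

### 3.2 Computing the Border

We do not implement the proof of Theorem 2.2. Once a small border is known to exist, a greedy rule finds a slightly larger one. The reason is a diminishing-returns property of M-matrices, of the kind studied by Friedland and Gaubert [12]. For $p=1$, the score below is the nuclear score of Fornace and Lindsey [10].

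Fix a shift $s$, and let $p$ be the least odd integer with $(6/5)^p\ge2n$. When $A_Y-sI\succ0$, let $B_Y$ be its inverse, padded with zeros. For $v\in Y$, define the *score*

$$\rho_Y(v):=(B_Y^{p+1})_{vv}/(B_Y)_{vv}.$$

**Lemma 3.3.** *If $v\in Y'\subseteq Y$, then $\rho_{Y'}(v)\le\rho_Y(v)$. Moreover,*

$$\rho_Y(v)\le\operatorname{tr}B_Y^p-\operatorname{tr}B_{Y\setminus v}^p\le p\,\rho_Y(v).$$

*Proof.* By (2.6), $B_Y-B_{Y\setminus v}=gg^T$, where

$$g=\frac{B_Ye_v}{\sqrt{(B_Y)_{vv}}}=\sqrt{(B_Y)_{vv}}\,\big(e_v-B_{Y\setminus v}Ae_v\big)\ge0 .$$

So $B_Y$ is entrywise nondecreasing in $Y$. Since $A$ is a Z-matrix, the second formula shows the same for $g$. The first claim follows, because $\rho_Y(v)=g^TB_Y^{p-1}g$.

The difference of traces equals $\sum_{i=0}^{p-1}g^TB_{Y\setminus v}^{\,p-1-i}B_Y^{\,i}g$. Every term lies in $[0,\rho_Y(v)]$, and the last equals $\rho_Y(v)$. □

**Algorithm 3.1.**

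1. INITIALIZATION. Set $Y=\{1,\dots,n\}$, $\sigma=2$ and $r=\lceil c_1h^{12}k\log n\rceil$.
2. ITERATION. While $\sigma>\epsilon$, do the following, stopping if $Y$ becomes empty.
   - 2.1. Use Lemma 3.1 to find $s$ with $\sigma\le\lambda_1(A_Y)-s\le2\sigma$.
   - 2.2. Repeat $\lceil8pr\ln(3^pn)\rceil$ times: remove from $Y$ an index whose current score is at least a quarter of the largest.
   - 2.3. Halve $\sigma$.
3. RETURN $Y$ and its complement $X$.

**Theorem 3.1.** *For $1\le k<n$, Algorithm 3.1 can be run in $n\Lambda$ operations. Its output satisfies*

$$|X|=O\big(h^{12}k\log^3n\,\log(1/\epsilon)\big),\qquad\lambda_1(A_Y)\ge\lambda_{k+1}(A)-\epsilon .$$

*Proof.* Let $\tau=\lambda_{k+1}(A)$, and let $X^*$ be the border given by Theorem 2.2. We show that $\lambda_1(A_Y)\ge\tau-\sigma$ each time the condition in Step 2 is tested. This is true initially. If it holds at the start of a pass, then $\tau-s\le3\sigma$ and $\operatorname{tr}B_Y^p\le n\sigma^{-p}$.

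Suppose that $\lambda_1(A_Y)<\tau-\sigma/2$ at the end of Step 2.2, and hence throughout that step. Then $\lambda_1(A_Y)-s<\frac56(\tau-s)$. On the other hand, $\lambda_1(A_{Y\setminus X^*})\ge\tau$. Consequently

$$\operatorname{tr}B_{Y\setminus X^*}^p\le n(\tau-s)^{-p}\le\tfrac12\operatorname{tr}B_Y^p,\qquad\operatorname{tr}B_Y^p>(3\sigma)^{-p}. \tag{3.1}$$

Delete the elements of $X^*\cap Y$ one at a time. By Lemma 3.3, each deletion lowers the trace by at most $p\max_v\rho_Y(v)$. So (3.1) gives $\max_v\rho_Y(v)\ge\operatorname{tr}B_Y^p/(2pr)$.

Each removal made by the algorithm therefore multiplies the trace by at most $1-1/(8pr)$. At the end of Step 2.2 the trace is at most $(3\sigma)^{-p}$, contradicting (3.1). This proves the eigenvalue bound. Counting the removals gives the bound on $|X|$.

It remains to estimate the scores, which we do by random sketching as in [23]. The scaling of Lemma 3.1 stays valid as $Y$ shrinks. It gives a sparse factorization $A_Y-sI=F^TF$, with one row of $F$ per edge and per vertex. For standard Gaussian vectors $g$ and $g'$, the $v$-th entries of $B_Y^{(p+1)/2}g$ and $B_YF^Tg'$ are centered Gaussians. Their variances are the numerator and the denominator of $\rho_Y(v)$.

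Thus $O(\log(n/\epsilon))$ samples give all scores within a factor $2$, with failure probability at most $\epsilon/(2n)$ per removal. The variances are at least $6^{-p-1}$, and $\|B_Y\|\le1/\epsilon$. Solves of relative accuracy $(\epsilon/n)^{O(p)}$ therefore suffice, and each costs $n\Lambda$. □

### 3.3 Reducing the Dimension and Handling the Hard Case

The border lets us confine all relevant stationary points to one small subspace. A difficulty remains when the multiplier is very close to $\lambda_{k+1}(A)$, which is an analogue of the hard case. As in [8], randomization removes it. Here we use a random perturbation of rank $k+1$.

**Theorem 3.2.** *Let $1\le k<n$, and let $C$ be any $k\times n$ matrix. In $n\Lambda$ operations we can compute an orthonormal basis of a subspace $\mathcal S$, of dimension between $k+1$ and $\Lambda$, with the following properties.*

1. *For every $\|x\|\le1$ there is $\hat x\in\mathcal S$ with $\|\hat x\|=\|x\|$, $C\hat x=Cx$ and $q(\hat x)\le q(x)+\epsilon$.*
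2. *If $\|x\|\le1$ and $(A-\lambda I)x=a$ with $\lambda\le\lambda_{k+1}(A)-\epsilon$, then $\operatorname{dist}(x,\mathcal S)\le\epsilon$.*
3. *For $j\le k+1$, the $j$-th Ritz value of $A$ on $\mathcal S$ lies in $[\lambda_j(A),\lambda_j(A)+\epsilon]$.*

*Proof.* *The perturbation.* Draw an $n\times(k+1)$ Gaussian matrix $\Gamma$. Let $P$ be the orthogonal projector onto its range, and put $A'=A-\frac\epsilon4P$.

Let the columns of $U$ be orthonormal eigenvectors for the $k+1$ lowest eigenvalues of $A$. For unit $z$,

$$\|PUz\|\ge\sigma_{\min}(\Gamma^TU)/\|\Gamma\|.$$

The matrix $\Gamma^TU$ is square and Gaussian. The distance from each of its columns to the span of the others is the modulus of a standard Gaussian, and $\sigma_{\min}$ is at least the smallest such distance divided by $\sqrt{k+1}$. Also $\mathbb E\|\Gamma\|^2\le n^2$. So for $\eta=(\epsilon/n)^{c}$, with $c$ a large absolute constant, we have with probability at least $1-\epsilon/2$

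$$\lambda_{k+1}(A')\le\lambda_{k+1}(A)-4\eta. \tag{3.2}$$

*The subspace.* Apply Theorem 3.1 and then Lemma 3.1, both with accuracy $\eta$. If $Y$ is empty, take $\mathcal S=\mathbb R^n$. Otherwise we obtain $\beta$ with

$$\lambda_{k+1}(A)-2\eta\le\beta<\lambda_1(A_Y).$$

Let $\mathcal B\subseteq\mathbb R^Y$ be spanned by the restrictions to $Y$ of $a$, the rows of $C$, the columns of $\Gamma$, and the columns of $A$ indexed by $X$. Put $\xi=\epsilon/(16(k+1))$ and $J=\lceil\log_2(2/\xi)\rceil$. Put $s_j=\beta-2^j\eta$ for all $j\ge1$ with $2^j\eta\le6$.

Let $\mathcal S$ be the sum of $\mathbb R^X$ and the span of

$$A_Y^{\,i}\,b',\qquad(A_Y-s_jI)^{-i-1}b'\qquad(0\le i<J),$$

where $b'$ runs through an orthonormal basis of $\mathcal B$. The vectors of the second kind are computed with absolute error at most $\xi/(2nJ3^{J+1})$. The dimension is at most $\Lambda$, and the cost is $n\Lambda$. The space $\mathcal S$ contains the rows of $C$ and the columns of $\Gamma$ exactly.

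*Claim. Suppose $\|x\|\le1$ and $\lambda\le\lambda_{k+1}(A)-4\eta$. If $(A-\lambda I)x$ lies in the span of $a$, the rows of $C$ and the columns of $\Gamma$, then $\operatorname{dist}(x,\mathcal S)\le\xi$.*

Indeed, $b:=(A_Y-\lambda I)x_Y$ lies in $\mathcal B$. There are two cases.

- If $\lambda\le-2$, let $T=A_Y/\lambda$. Then $(I-T)x_Y=-b/\lambda$.
- Otherwise $2\eta\le\beta-\lambda\le3$. Choose $j$ with $2^{j-1}\eta\le\beta-\lambda\le2^j\eta$, and let $T=(\lambda-s_j)(A_Y-s_jI)^{-1}$. Then $(I-T)x_Y=(A_Y-s_jI)^{-1}b$.

In both cases $\|T\|\le1/2$. With exact solves, the vector

$$x_Y-T^Jx_Y=\sum_{i<J}T^i(I-T)x_Y$$

lies in $\mathcal S$ and is within $\xi/2$ of $x_Y$. Solves occur only in the second case, where $\|b\|\le3$ and $|\lambda-s_j|\le3$. Their errors therefore add at most $\xi/2$. This proves the claim, and item 2 follows.

*Item 1.* Write $x=x_0+z$ with $z\in\ker C$ and $x_0\perp\ker C$. Then $x_0\in\mathcal S$, so we may assume $z\ne0$.

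Let $q'$ be $q$ with $A$ replaced by $A'$. Let $x'=x_0+z'$ minimize $q'$ over the $z'\in\ker C$ with $\|z'\|=\|z\|$. By Lemma 3.2, there is $\lambda$ such that $(A'-\lambda I)x'-a\perp\ker C$ and $A'-\lambda I\succeq0$ on $\ker C$. Since $\ker C$ has codimension at most $k$, we get $\lambda\le\lambda_{k+1}(A')$. By (3.2) and the claim, $z'$ is within $\xi$ of $\mathcal S$.

The projection of $z'$ onto $\mathcal S$ lies in $\ker C$, because $\mathcal S$ contains the rows of $C$. Rescale this projection to length $\|z\|$. If it is zero, take any vector of that length in $\mathcal S\cap\ker C$, which is nontrivial. The result $\hat z$ satisfies $\|\hat z-z'\|\le2\xi$.

On the unit ball, $q$ is $4$-Lipschitz and $q-\epsilon/4\le q'\le q$. Hence $\hat x=x_0+\hat z$ satisfies

$$q(\hat x)\le q'(x')+\tfrac\epsilon4+8\xi\le q(x)+\epsilon .$$

*Item 3.* The claim applies to orthonormal eigenvectors for the $k+1$ lowest eigenvalues of $A'$. A unit vector $u$ in the span of the first $j$ of them is thus within $\sqrt{k+1}\,\xi$ of $\mathcal S$, and $u^TAu\le\lambda_j(A)+\epsilon/4$. Projecting this span onto $\mathcal S$ preserves its dimension and changes Rayleigh quotients by at most $4\sqrt{k+1}\,\xi\le\epsilon/4$. The Courant–Fischer theorem finishes the proof. □

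**Corollary 3.1.** *Let $1\le k<n$.*

1. *The eigenvalues $\lambda_1(A),\dots,\lambda_{k+1}(A)$ can be computed within $\epsilon$ in $n\Lambda$ operations. If $A$ is a Laplacian, the same cost yields a unit vector $x\perp\mathbf 1$ with $x^TAx\le\lambda_2(A)+\epsilon$.*
2. *Suppose $A$ has at most $k$ negative eigenvalues and $\|A^{-1}\|\le1/\delta$. Then a vector $x$ with $\|Ax-b\|\le\epsilon\|b\|$ can be computed in $n\,(hk\log(n/\epsilon\delta))^{O(1)}$ operations.*

*Proof.* For item 1, use items 3 and 1 of Theorem 3.2 with accuracy $\epsilon/2$, $a=0$, and $\mathbf 1^T$ as a row of $C$. Solve the small eigenvalue problems by Jacobi's method.

For item 2, assume $b\neq0$, and apply the theorem with $a=\delta b/\|b\|$ and accuracy $\epsilon\delta$. Since $\lambda_{k+1}(A)\ge\delta$, the vector $A^{-1}a$ is within $\epsilon\delta$ of $\mathcal S$. Minimize $\|Ax-a\|$ over $\mathcal S$ and rescale. □

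### 3.4 Constructing the Minimizers

A unit vector $x^*$ has *margin at least* $\delta$, where $0<\delta\le1$, if for some $\lambda^*$

$$(A-\lambda^*I)x^*=a,\qquad w^T(A-\lambda^*I)w\ge\delta\|w\|^2\quad\text{for all }w\perp x^*. \tag{3.3}$$

The local-nonglobal minimizer of (TRS), when it exists, lies on the sphere and has a positive margin [20, 26].

**Theorem 3.3.** *Suppose Assumption 0.1 holds and $\|A\|,\|a\|\le1$. In $n\,(h\log(n/\epsilon\delta))^{O(1)}$ operations we can compute unit vectors $x_G$ and $x_L$ such that, with probability at least $1-\epsilon$:*

1. *$q(x_G)$ is within $\epsilon$ of the optimal value of* (TRS$_=$);
2. *every local minimizer of* (TRS$_=$) *with margin at least $\delta$ is within $\epsilon$ of $x_G$ or of $x_L$.*

*In particular, such a minimizer is within $\epsilon$ of $x_L$ if its value exceeds the optimum by more than $5\epsilon$.*

*Proof.* We may assume $\epsilon\le\delta/8$. Apply Theorem 3.2 with $k=1$, $C=0$ and accuracy $\xi=\delta\epsilon^2/100$. Diagonalize the restriction of $q$ to $\mathcal S$ approximately, by Jacobi's method, and perturb its linear term slightly. In orthonormal coordinates on $\mathcal S$, this gives

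$$\tilde q(y)=\sum_i(\theta_iy_i^2-2b_iy_i),\qquad\theta_1\le\theta_2\le\cdots,$$

with $|\tilde q-q|\le\xi$ on the unit ball of $\mathcal S$ and $|b_i|\ge\xi':=\xi/(4n)$ for all $i$.

*The computation.* By Lemma 3.2, $\tilde q$ has at most two local minimizers on the unit sphere. They have the form $y_i=b_i/(\theta_i-\lambda)$ with $\varphi(\lambda)=1$.

The global one has $\lambda\in[\theta_1-\|b\|,\theta_1)$, where $\varphi$ is increasing. The other, if it exists, has $\lambda\in(\theta_1,\theta_2)$. By convexity, the condition "$\varphi>1$ and $\varphi'<0$" holds in this interval exactly to the left of that root. So bisection finds both roots.

A root is at distance at least $|b_i|\ge\xi'$ from each $\theta_i$. Locating it within $\xi\xi'/2$ therefore determines the minimizer within $2\xi$ after normalization. Call the two results $x_G$ and $x_L$. If the second root does not exist, $x_L$ may be any unit vector. By item 1 of Theorem 3.2, $q(x_G)$ exceeds the optimum by at most $11\xi\le\epsilon$.

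*Item 2.* Let $x^*$ satisfy (3.3). Then $\lambda^*\le\lambda_2(A)-\delta$ by the Courant–Fischer theorem. So $x^*$ is within $\xi$ of $\mathcal S$, and within $2\xi$ of a unit vector $y_0\in\mathcal S$. Hence $\tilde q(y_0)\le q(x^*)+9\xi$.

Let $x$ be a unit vector at distance $t\le\delta/8$ from $x^*$. Then $x-x^*=w-\frac{t^2}2x^*$, with $w\perp x^*$ and $\|w\|^2=t^2-t^4/4$. Since $|\lambda^*|\le2$,

$$q(x)-q(x^*)=(x-x^*)^T(A-\lambda^*I)(x-x^*)\ge\delta t^2-4t^3\ge\delta t^2/2 .$$

So every unit $y\in\mathcal S$ at distance $\epsilon/2$ from $x^*$ satisfies

$$\tilde q(y)\ge q(x^*)+\delta\epsilon^2/8-\xi>\tilde q(y_0).$$

It follows that $\tilde q$ has a local minimizer on the unit sphere of $\mathcal S$ within $\epsilon/2$ of $x^*$. It is one of the two approximated above.

The last assertion holds because $q$ is $4$-Lipschitz on the unit ball. □

When the problem has no local-nonglobal minimizer, $x_L$ is only a candidate. Its residual can be computed directly. The least value of $w^TAw$ over unit $w\perp x_L$ can be estimated by Theorem 3.2, with $a=0$ and $C=x_L^T$.

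We finish with problems that have further constraints, such as the two-ball problem cited in [11] as a motivation.

**Corollary 3.2.** *Fix $h$ and $k$. Add to* (TRS) *$k$ constraints $\alpha_i\|x\|^2+c_i^Tx\le\beta_i$, with $|\alpha_i|,\|c_i\|,|\beta_i|\le1$, and suppose the problem is feasible. In $n\log^{O(1)}(n/\epsilon)$ operations we can compute a point that violates each constraint by at most $\epsilon$ and whose value is at most the optimum plus $\epsilon$. The exponent may depend on $k$.*

*Proof.* Let $C$ have rows $c_i^T$. The constraints depend only on $\|x\|$ and $Cx$. By Theorem 3.2, restricting to $\mathcal S$ keeps the problem feasible and raises its optimum by at most $\epsilon$. (If $n\le k$, no reduction is needed.)

Round the reduced data to $O(\log(n/\epsilon))$ bits, loosening the constraints by the rounding error. For a feasible problem with a fixed number of quadratic constraints, one of them strictly convex, the algorithm of [5] returns an $\epsilon$-feasible point of value at most the optimum plus $\epsilon$. Its time is polynomial in the bit size and in $\log(1/\epsilon)$, and both are polylogarithmic here. Finally, rescale $\epsilon$ by a constant. □

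## Conclusion

For a symmetric Z-matrix whose graph excludes a fixed minor, $k$ negative eigenvalues can always be removed by deleting $O(k\log n)$ indices. As a result, the low end of the spectrum is accessible to positive definite solvers. For these matrices, the local-nonglobal minimizer costs no more than the global one, up to factors polylogarithmic in the dimension, the accuracy and the margin.

The algorithms are randomized and are analyzed in real arithmetic. We have not optimized the powers of $h$ or of the logarithms, and we report no numerical results. The theory does not cover off-diagonal entries of both signs, three-dimensional meshes, or a second constraint given by a general ellipsoid. For three-dimensional meshes, Section 2.4 shows that a polylogarithmic border need not exist, so a different idea would be needed.

## Bibliography

[1] A. AHMADINEJAD, A. JAMBULAPATI, A. SABERI, and A. SIDFORD. Perron–Frobenius theory in nearly linear time. In *Proc. SODA*, 2019. arXiv:1810.02348.

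[2] W. AI, M. ZHANG, and J. YUAN. New results on the local-nonglobal minimizers of the generalized trust-region subproblem. arXiv:2409.01697, 2024.

[3] N. ALON and R. YUSTER. Matrix sparsification and nested dissection over arbitrary fields. *J. ACM*, 60, 2013.

[4] J. BATSON, D. SPIELMAN, and N. SRIVASTAVA. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

[5] D. BIENSTOCK. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 26, 2016.

[6] P. BISWAL, J. LEE, and S. RAO. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *J. ACM*, 57, 2010.

[7] B. BOLLOBÁS and A. THOMASON. Proof of a conjecture of Mader, Erdős and Hajnal on topological complete subgraphs. *European J. Combin.*, 19, 1998.

[8] Y. CARMON and J. DUCHI. First-order methods for nonconvex quadratic minimization. *SIAM Rev.*, 62, 2020.

[9] J. FAKCHAROENPHOL and K. TALWAR. An improved decomposition theorem for graphs excluding a fixed minor. In *Proc. APPROX-RANDOM*, 2003.

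[10] M. FORNACE and M. LINDSEY. Column and row subset selection using nuclear scores. Preprint, 2024.

[11] C. FORTIN. *Computing the Local Minimizers of a Large and Sparse Trust-Region Subproblem*. PhD thesis, McGill University, 2004.

[12] S. FRIEDLAND and S. GAUBERT. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra Appl.*, 438, 2013.

[13] E. HAZAN and T. KOREN. A linear-time algorithm for trust region problems. *Math. Program.*, 158, 2016.

[14] J. KELNER. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

[15] J. KELNER, J. LEE, G. PRICE, and S.-H. TENG. Metric uniformization and spectral bounds for graphs. *Geom. Funct. Anal.*, 21, 2011.

[16] P. KLEIN, S. PLOTKIN, and S. RAO. Excluded minors, network decomposition, and multicommodity flow. In *Proc. STOC*, 1993.

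[17] T. KORHONEN and D. LOKSHTANOV. Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. In *Proc. SODA*, 2024.

[18] R. LIPTON, D. ROSE, and R. TARJAN. Generalized nested dissection. *SIAM J. Numer. Anal.*, 16, 1979.

[19] R. LYONS and Y. PERES. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[20] J. MARTÍNEZ. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 4, 1994.

[21] J. MORÉ and D. SORENSEN. Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, 4, 1983.

[22] J. RAUCH and M. TAYLOR. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.*, 18, 1975.

[23] D. SPIELMAN and N. SRIVASTAVA. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40, 2011.

[24] D. SPIELMAN and S.-H. TENG. Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra Appl.*, 421, 2007.

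[25] D. SPIELMAN and S.-H. TENG. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35, 2014.

[26] J. WANG and Y. XIA. Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem. *SIAM J. Optim.*, 30, 2020.
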